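# A Short Proof of the Submodular Tail Bound for Swap Rounding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chekuri, Vondrák and Zenklusen showed that swap rounding in a matroid polytope satisfies a dimension-free lower-tail bound for nonnegative monotone submodular functions with marginal values in $[0,1]$. The simplest earlier proof we know, by Harvey and Olver, reduces this to the same bound for independent rounding, which is in turn proved by the FKG inequality or the entropy method.**

**We give a direct proof. After a logarithmic change of coordinates, an exponential of the multilinear extension is a supermartingale, by one application of Bernoulli's inequality. This gives the bound $e^{-\mu\delta^2/2}$ without any correlation inequality or earlier concentration result.**

**The same calculation gives the Chernoff bounds for linear functions with coefficients in $[0,1]$. For the intersection of two matroids, it gives all these bounds on any set of elements that are equivalent in one of the matroids.**

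## I. Introduction

Randomized swap rounding, due to Chekuri, Vondrák and Zenklusen [5], turns a point $x$ of a matroid polytope into a random vertex $X$ with mean $x$. Let $f$ be a nonnegative monotone submodular function with marginal values in $[0,1]$, and let $F$ be its multilinear extension. The main concentration theorem of that paper, Theorem II.2, states that

$$\Pr[f(X)\le(1-\delta)F(x)]\le e^{-F(x)\delta^2/8}.$$

The difficulty is that the bound depends on neither the dimension nor the number of rounding steps. The value of $F$ is a submartingale during the rounding, so it is natural to track $q^{F(y)}$ for some $q<1$, where $y$ is the current point. This quantity is not a supermartingale, even for one variable.

**Our contribution.** We repair this attempt by changing coordinates. We track

$$\Psi(y)=q^{F(\varphi(y_1),\ldots,\varphi(y_n))},\qquad\text{where}\quad q^{\varphi(s)}=1+(q-1)s .$$

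The map $\varphi$ has three useful properties.

- It fixes $0$ and $1$, so $\Psi=q^f$ at the end of the rounding.
- It is increasing, so a step that raises one coordinate and lowers another keeps this form in the new coordinates.
- It makes $q^{\varphi(s)}$ affine in $s$, so this quantity is preserved in expectation.

The last two properties show in one line that $\Psi$ is a supermartingale. Its initial value is at most $e^{(q-1)F(x)}$ because $F$ is concave along rays from the origin. Markov's inequality finishes the proof.

**Discussion of prior techniques.** The original proof [4, Appendix D] charges the variance of each step to the current value of $F$, and it depends on the way bases are merged. The linear bounds of [5] come by a separate route, through negative correlation and a theorem of Panconesi and Srinivasan [9].

The closest work is that of Harvey and Olver [7, Section 3.3], who obtained the constant $1/2$ in place of $1/8$ and also covered pipage rounding. Their proof has two parts. First, they show that $y\mapsto\mathbf E[q^{f(\hat y)}]$, where $\hat y$ is the independent rounding of $y$, is concave along swaps. Second, they invoke the exponential moment bound for submodular functions of independent variables. That bound is a theorem in its own right, proved with the FKG inequality in [4, Appendix C] or with the entropy method [2], [12]. Duppala et al. [6] use the same reduction under other forms of negative dependence.

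We keep Harvey and Olver's idea of following a pessimistic estimator, in the spirit of Raghavan [10], through the swaps. Our estimator is written in terms of $F$ itself, so the theorem for independent variables is no longer needed. Its lower tail becomes a special case. A similar way of linearizing the change in an exponential potential is used by Adamczyk et al. [1], for a different process and potential.

To our knowledge, the potential $\Psi$ is new. The algorithms, the class of processes in Definition I.1 and the argument for the expectation bound are from [5]. Inequalities (1) and (2) below are standard [3], [5]. We prove everything we use from these papers. The only results quoted are three textbook exchange properties of matroids, which serve to define the algorithms.

**Organization.** Section II states the results. Sections III and IV recall the two rounding procedures and check that they fit Definition I.1. Section V proves the concentration bounds. The main theorem needs only Sections I-A, III and V-A.

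### A. Preliminaries

**Swap processes.** Call $v\in\mathbb R^n$ a *swap vector* if at most one of its entries is positive and at most one is negative.

**Definition I.1.** *A* swap process *from $x$ to $X$ is a random sequence $x=Y^0,Y^1,\ldots,Y^\tau=X$ in $[0,1]^n$, with $x$ and $\tau$ fixed and $X\in\{0,1\}^n$, in which every increment $Y^{t+1}-Y^t$ is a swap vector and has mean zero given $Y^t$.*

The restriction of a swap process to a subset of the coordinates is again a swap process, by the tower property of conditional expectation.

**Submodular functions.** We identify subsets of $N=[n]$ with their indicator vectors. The *marginal values* of $f:\{0,1\}^n\to\mathbb R$ are the numbers $f(S+i)-f(S)$ for $i\notin S$. The function is *monotone* if they are nonnegative, and *submodular* if they do not increase as $S$ grows. Its *multilinear extension* is

$$F(y)=\sum_{S\subseteq N}f(S)\prod_{i\in S}y_i\prod_{i\notin S}(1-y_i).$$

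On $[0,1]^n$, the derivative $\partial_iF$ is an average of marginal values, and $\partial_{ii}F=0$. For $i\ne j$, the derivative $\partial_{ij}F$ is an average of the numbers $f(S+i+j)-f(S+i)-f(S+j)+f(S)$ with $i,j\notin S$. Hence $\partial_{ij}F\le0$ when $f$ is submodular.

This has two consequences for submodular $f$. First, for $z,z+v\in[0,1]^n$,

$$F(z+v)\ge F(z)+\nabla F(z)\cdot v\qquad\text{if $v$ is a swap vector.}\tag{1}$$

Indeed, the left side exceeds the right by $\partial_{ij}F(z)v_iv_j\ge0$ if $v$ has two nonzero entries $v_i,v_j$, and otherwise the sides are equal. Second, for $x\in[0,1]^n$,

$$F(cx)\ge cF(x)\qquad\text{if $c\in[0,1]$ and $f(\emptyset)\ge0$,}\tag{2}$$

because $c\mapsto F(cx)$ has second derivative $\sum_{i,j}x_ix_j\partial_{ij}F(cx)\le0$.

**Matroid exchange properties.** The polytope $P(\mathcal M)$ of a matroid $\mathcal M$ is the convex hull of its independent sets. The *exchange graph* of an independent set $I$ joins $i\in I$ to $j\notin I$ whenever $I-i+j$ is independent. The following facts are in [11, Chapter 39]. The last two are used only for matroid intersection.

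- **(E1)** If $B,B'$ are bases and $i\in B\setminus B'$, then $B-i+j$ and $B'-j+i$ are both bases for some $j\in B'\setminus B$.
- **(E2)** If $I,J$ are independent and $|I|=|J|$, then the exchange graph of $I$ has a perfect matching on $I\Delta J$.
- **(E3)** If the exchange graph of an independent set $I$ has exactly one perfect matching on a set $W$, then $I\Delta W$ is independent.

## II. The Results

The theorems below are numbered as in [5], and each contains the corresponding statement there.

**Rounding for matroids.** In the first two theorems, $x\in P(\mathcal M)$ and $X$ is the output of randomized swap rounding on $x$.

**Theorem II.1.** *We have $\mathbf E[X]=x$, and $\mathbf E[f(X)]\ge F(x)$ for every submodular $f:\{0,1\}^n\to\mathbb R$. For $a\in[0,1]^n$ and $\delta\ge0$,*

$$\Pr[a\cdot X\ge(1+\delta)\mu]\le\left(\frac{e^\delta}{(1+\delta)^{1+\delta}}\right)^{\mu}\quad\text{if }\mu\ge a\cdot x,$$

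$$\Pr[a\cdot X\le(1-\delta)\mu]\le e^{-\mu\delta^2/2}\quad\text{if }\mu\le a\cdot x.$$

We prove the main theorem with the constant of [7].

**Theorem II.2.** *If $f:\{0,1\}^n\to\mathbb R_+$ is monotone submodular with marginal values in $[0,1]$, then for all $\delta\ge0$ and $\mu\le F(x)$,*

$$\Pr[f(X)\le(1-\delta)\mu]\le e^{-\mu\delta^2/2}.$$

**Rounding for matroid intersection.** Two elements are *equivalent* in a matroid if transposing them maps independent sets to independent sets. This restates Definition I.3 of [5].

**Theorem II.3.** *Let $X$ be the output of swap rounding for matroid intersection on $x\in P(\mathcal M_1)\cap P(\mathcal M_2)$. Suppose that, in one of the two matroids, the elements of $Q$ are pairwise equivalent. Then the conclusions of Theorems II.1 and II.2 hold for the restrictions of $X$ and $x$ to $Q$, under the same assumptions on $a$ and $f$.*

## III. Randomized Swap Rounding for Matroids

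Suppose first that $x$ is given as a convex combination of $m$ bases. The procedure of [5] repeatedly merges two bases $B,B'$, of weights $\alpha,\beta$, into one base of weight $\alpha+\beta$. It outputs the last remaining base.

> **Merging two bases.** As long as $B\ne B'$, take $i,j$ as in (E1). With probability $\alpha/(\alpha+\beta)$, replace $B'$ by $B'-j+i$. Otherwise replace $B$ by $B-i+j$.

A general $x\in P(\mathcal M)$ is handled by the usual padding. If $\mathcal M$ has rank $r$, add $r$ free dummy elements and truncate to rank $r$. Complete each independent set in the decomposition of $x$ to a base using dummies, round, and discard the dummies.

**Lemma III.1.** *Swap rounding for matroids defines a swap process from $x$ to its output.*

*Proof:* Let $Y^t$ be the weighted sum of the bases after $t$ exchanges. Given the history, the next increment is $\beta(\mathbf e_i-\mathbf e_j)$ with probability $\alpha/(\alpha+\beta)$, and $-\alpha(\mathbf e_i-\mathbf e_j)$ otherwise. It is a swap vector with mean zero. Each exchange shrinks $B\setminus B'$, so there are at most $mr$ exchanges, and idle steps make the length exactly $mr$. Discarding the dummies restricts the process to $N$. ∎

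One may also merge independent sets of unequal size directly, allowing steps in which $i$ or $j$ is absent. The same calculation covers such steps.

## IV. Randomized Swap Rounding for Matroid Intersection

Here $x$ is a convex combination of common independent sets of $\mathcal M_1$ and $\mathcal M_2$. We make their sizes equal by padding with dummy elements that are free in both matroids. Equivalent elements remain equivalent.

For a common independent set $I$, the digraph $D(I)$ consists of the exchange graph in $\mathcal M_1$, directed away from $I$, and the exchange graph in $\mathcal M_2$, directed towards $I$. A directed cycle $C$ is the union of two perfect matchings on $V(C)$, one from each graph. It is *irreducible* if each is the only perfect matching on $V(C)$ in its graph. In that case $I\Delta V(C)$ is a common independent set of size $|I|$, by (E3).

The procedure needs the following fact, stated as Lemma V.3 in [5]. We include a proof for completeness. The idea of splitting a reducible cycle along chords is from [11, Section 41.3] and [8].

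**Lemma IV.1.** *Let $I\ne J$ be common independent sets of equal size. In polynomial time one can find a distribution on irreducible cycles of $D(I)$ inside $I\Delta J$ that covers every element of $I\Delta J$ with the same probability $\gamma>0$.*

*Proof:* By (E2) for both matroids, $I\Delta J$ is partitioned by directed cycles. We claim that for a reducible cycle $C$, the vector $\mathbf 1_{V(C)}$ is a nonnegative combination of vertex indicators of shorter cycles.

Replace one of the two matchings of $C$ by a different one. This gives an arc set $A\not\subseteq C$ with one arc entering and one leaving each vertex of $C$. For $a=(u,v)\in A$, let $P_a$ be the path from $v$ to $u$ along $C$. Each vertex starts one of these paths and ends one, so together they use all arcs of $C$ equally often. The cycles $P_a+a$ therefore cover all vertices of $C$ equally often. Those with $a\in C$ equal $C$, and the others are shorter. Discarding the copies of $C$ proves the claim.

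Maintain $\mathbf 1_{I\Delta J}$ as a nonnegative combination of cycles. In each round, apply the claim to all reducible cycles, and then pass to a basic solution, which uses at most $|I\Delta J|$ cycles. This takes polynomial time by bipartite matching and linear algebra. The longest reducible cycle gets shorter in every round, so none remains after $|I\Delta J|$ rounds. Finally, normalize the coefficients. ∎

The procedure of [5] merges sets $I,J$ of weights $\alpha,\beta$ as follows.

> **Merging two common independent sets.** As long as $I\ne J$, take distributions as in Lemma IV.1 for $D(I)$ and $D(J)$, with covering probabilities $\gamma$ and $\gamma'$. With probability $\beta\gamma'/(\alpha\gamma+\beta\gamma')$, draw $C$ from the first and replace $I$ by $I\Delta V(C)$. Otherwise draw $C$ from the second and replace $J$ by $J\Delta V(C)$.

**Lemma IV.2.** *For $Q$ as in Theorem II.3, and for any choice of these distributions, the procedure defines a swap process on the coordinates in $Q$.*

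*Proof:* Again we follow the weighted sum of the current sets. Each step shrinks $I\Delta J$, so the number of steps is bounded. Put $p=\gamma\gamma'/(\alpha\gamma+\beta\gamma')$. A coordinate in $I\setminus J$ falls by $\alpha$ with probability $\beta p$ and rises by $\beta$ with probability $\alpha p$. Its mean change is zero, and the case of $J\setminus I$ is symmetric.

Suppose that an irreducible cycle $C$ of $D(I)$ contains two elements of $Q$ that are both in $I$ or both outside $I$. Their transposition preserves $I$, $V(C)$ and one of the matroids. The two elements can therefore trade partners in the matching of that matroid, contradicting irreducibility. The same holds for $D(J)$. So each step raises at most one coordinate in $Q$ and lowers at most one. ∎

## V. Proofs of the Concentration Bounds

Fix any swap process from $x$ to $X$. We prove the conclusions of Theorems II.1 and II.2 for it. By Lemmas III.1 and IV.2, this proves all three theorems.

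### A. The lower tail for submodular functions

**Lemma V.1.** *If $f\ge0$ is submodular with marginal values in $[0,1]$, and $0<q<1$, then*

$$\mathbf E\big[q^{f(X)}\big]\le e^{(q-1)F(x)}.$$

*Proof:* The function $\varphi(s)=\log_q(1+(q-1)s)$ is increasing on $[0,1]$ and fixes $0$ and $1$. Apply it to vectors coordinatewise, and let $\Psi(y)=q^{F(\varphi(y))}$.

Consider a step from $y=Y^t$ to $y'=Y^{t+1}$. Put

$$d=\nabla F(\varphi(y))\in[0,1]^n,\qquad v=\varphi(y')-\varphi(y),\qquad u_i=q^{v_i}-1=\frac{(q-1)(y_i'-y_i)}{1+(q-1)y_i}.$$

Since $y'-y$ is a swap vector, so are $v$ and $u$. Hence

$$\frac{\Psi(y')}{\Psi(y)}\;\le\;q^{d\cdot v}\;=\;\prod_i(1+u_i)^{d_i}\;\le\;\prod_i(1+d_iu_i)\;\le\;1+\sum_id_iu_i.\tag{3}$$

The first inequality is (1), together with $q<1$. The second is Bernoulli's inequality, valid for $u_i>-1$ and $d_i\in[0,1]$. The third drops the only possible cross term, $d_id_ju_iu_j\le0$.

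Given $y$, the vector $d$ is fixed and each $u_i$ has mean zero. So $\mathbf E[\Psi(Y^t)]$ does not increase with $t$, and

$$\mathbf E\big[q^{f(X)}\big]=\mathbf E[\Psi(X)]\le\Psi(x).\tag{4}$$

Finally, let $c=(q-1)/\ln q\in(0,1)$. The inequality $\ln(1+w)\le w$ gives $\varphi(s)\ge cs$. By monotonicity and (2), $F(\varphi(x))\ge F(cx)\ge cF(x)$. Thus $\Psi(x)\le q^{cF(x)}=e^{(q-1)F(x)}$. ∎

*Proof of Theorem II.2:* We may assume $\mu>0$ and $\delta>0$, since otherwise the bound is at least $1$. For $\delta<1$, apply Markov's inequality and Lemma V.1 with $q=1-\delta$:

$$\Pr[f(X)\le(1-\delta)\mu]\le\frac{\mathbf E[q^{f(X)}]}{q^{(1-\delta)\mu}}\le e^{-\mu(\delta+(1-\delta)\ln(1-\delta))}\le e^{-\mu\delta^2/2}.$$

The last step holds because $\delta+(1-\delta)\ln(1-\delta)$ vanishes at $0$ and has derivative $-\ln(1-\delta)\ge\delta$. The case $\delta=1$ follows by letting $\delta\uparrow1$. For $\delta>1$ the event is empty. ∎

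Rounding the coordinates independently, one at a time, is also a swap process. So the argument proves the lower-tail bound for independent variables as well.

### B. Expectations and linear functions

*Proof of Theorem II.1:* The increments have mean zero, so $\mathbf E[X]=x$. By (1), $\mathbf E[F(Y^{t+1})\mid Y^t]\ge F(Y^t)$ for every submodular $f$, which gives $\mathbf E[f(X)]\ge F(x)$. The lower tail is Theorem II.2 for $f(y)=a\cdot y$.

For the upper tail, assume $\delta>0$, and define $\varphi$ and $\Psi$ for this $f$ with $q=1+\delta$. The map $\varphi$ is still increasing and fixes $0$ and $1$. The derivation of (4) used $q<1$ only in the first inequality of (3), which is an equality for linear $f$. Therefore

$$\mathbf E\big[(1+\delta)^{a\cdot X}\big]\le\Psi(x)=\prod_i(1+\delta x_i)^{a_i}\le e^{\delta\,a\cdot x}\le e^{\delta\mu}.$$

Markov's inequality at the threshold $(1+\delta)^{(1+\delta)\mu}$ gives the stated bound. ∎
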